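\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\mT}{^{\mathrm{T}}}
\newcommand{\uf}{u_{\mathrm{f}}}
\newcommand{\ufl}{u_{\mathrm{fl}}}
\newcommand{\duf}{\dot u_{\mathrm{f}}}
\newcommand{\dufl}{\dot u_{\mathrm{fl}}}
\newcommand{\un}{u_{\mathrm{n}}}
\newcommand{\dun}{\dot u_{\mathrm{n}}}
\newcommand{\ur}{u_{\mathrm{r}}}
\newcommand{\An}{A_{\mathrm{n}}}
\newcommand{\Bn}{B_{\mathrm{n}}}
\newcommand{\xn}{x_{\mathrm{n}}}
\newcommand{\wc}{\omega_{\mathrm{c}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\medskip\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}

\title{\bfseries Stability for All Gains in Symbiotic Control\\ with Matched Disturbances: An Energy Approach}
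\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbiotic control adds a fixed-gain signal and an adaptive signal to a nominal controller. For linear systems with matched disturbances, Yildirim, Yucelen, and Hrynuk proved that its low-pass filtered version has bounded solutions when the gains satisfy a matrix inequality and two leakage parameters are positive. We remove both requirements: the same closed-loop system is exponentially stable for all positive gains and all nonnegative leakage parameters. For zero leakage, we obtain three further results. The disturbance gain has a bound that does not depend on the learning parameters. Global exponential stability persists under unknown gradient-type actuator nonlinearities whose slopes lie in an explicit positive interval. Finally, for single-input systems and in the limit of small $\mathcal{L}_2$ disturbance gain, we find the largest delay margin over all gains and filter parameters; the filter raises it by a factor of about $1.158$. Two numerical examples illustrate the results.
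\end{abstract}

\section{Introduction}\label{sec:intro}

A nominal controller can be protected against uncertainty with fixed gains or with online learning. Fixed gains give a response that is easy to anticipate, but they are usually sized from a bound on the uncertainty. Learning needs no such bound, but its transients are sensitive to tuning.

Symbiotic control \cite{YSY} uses the two mechanisms together. It grew out of work on command governors \cite{YJ}, artificial basis functions \cite{GY}, and direct uncertainty minimization \cite{GYM}. Since a large fixed gain erodes stability margins, the authors of \cite{YYH} placed a low-pass filter inside the fixed-gain law.\footnote{Filters are also used to protect the delay margins of other adaptive architectures; see \cite{CH} and \cite{YDJ}.} Their main result \cite[Theorem 1]{YYH} is the closest one to this paper and, to our knowledge, the strongest stability result available for this controller. It shows that the closed-loop signals of a linear system with a matched disturbance are bounded.

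That theorem needs a gain condition that ties the learning parameters to the fixed gain.\footnote{The unfiltered design in \cite{YSY} avoids such a condition through an extra term in the fixed-gain law, which cancels the indefinite term in the Lyapunov derivative. The controller of \cite{YYH} has no such term, and we add none.} It also needs positive leakage. Its ultimate bound diverges for time-varying disturbances as the adaptive leakage vanishes, and it has a floor that no increase of the fixed gain can lower. In addition, the margins in \cite{YYH} are computed only numerically, and optimizing the filter is left as future work.

We address these points without changing the controller. Theorem 1 proves exponential stability with no gain condition and no need for leakage. Theorem 2 bounds the disturbance gain, uniformly in the learning parameters when the filter has no leakage. Theorems 3 and 4 concern margins at the control input and take both leakage parameters to be zero, as do the margin computations in \cite{YYH}. Theorem 3 gives an explicit gain margin that also holds for gradient-type nonlinear actuators. Theorem 4 solves the optimization problem for single-input systems, asymptotically as the $\mathcal{L}_2$ disturbance gain tends to zero. We do not treat the state-dependent basis functions of \cite{YSY}.

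Our main observation is that the closed-loop system is passive from the disturbance rate to the uncompensated input when there is no leakage, whatever the gains. The tools that exploit this are classical. Storage functions built from derivatives go back to Krasovskii and to Brayton and Moser \cite{BM}. The function used for nonlinear actuators is of Lur'e--Popov type \cite{Khalil}, written as a Bregman divergence (see \cite{LLHL} for this link). The passage from $\mathcal{L}_2$ gains to peak gains comes from \cite{BD,GCP}. The constant in Theorem 4 is familiar from proportional-integral control of a pure delay (see \cite{SDB} for this subject); what we add is that no symbiotic tuning exceeds it in the limit considered.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_\infty$ for the $\mathcal{H}_\infty$ norm, $(\cdot)^*$ for the conjugate transpose, and $\underline\lambda(\cdot)$ and $\overline\lambda(\cdot)$ for the extreme eigenvalues of a symmetric matrix. Time arguments are often omitted, and differential relations hold almost everywhere.

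The setting is that of \cite{YYH}. The system and the reference model are
\begin{equation}
\dot x=Ax+B(u+d),\qquad \dot x_{\mathrm n}=\An\xn+\Bn r, \label{plant}
\end{equation}
where $x\in\IR^n$, $u,d\in\IR^m$, $B$ has full column rank, $\An\triangleq A-BK_1$ is Hurwitz, $\Bn\triangleq BK_2$, and $r$ is a bounded reference signal. Let $e\triangleq x-\xn$, and let $P$ solve $\An\mT P+P\An+R=0$ for a given positive-definite $R$. We call
\begin{equation}
w\triangleq (B\mT B)^{-1}B\mT(\dot x-\An x-\Bn r) \label{wdef}
\end{equation}
the uncompensated input. The controller is
\begin{align}
u&=\un+\uf-\hat d,\qquad \un=-K_1x+K_2r, \label{u}\\
\duf&=-\alpha w-\alpha\epsilon_1(\uf-\ufl), \label{uf}\\
\dufl&=\epsilon_2(\uf-\ufl)-\mu_2\ufl, \label{ufl}\\
\dot{\hat d}&=\kappa B\mT Pe-\gamma\uf-\mu_1\hat d,\qquad \kappa\triangleq\beta_1/\beta_3,\quad \gamma\triangleq\alpha\beta_2/\beta_3. \label{dhat}
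\end{align}
Equation \eqref{uf} is implemented in integrated form, so $\dot x$ is not measured \cite[Lemma 1]{YYH}. Throughout the paper,
\begin{equation}
\alpha,\ \beta_1,\ \beta_2,\ \beta_3,\ \epsilon_2>0,\qquad \epsilon_1,\ \mu_1,\ \mu_2\ge0. \label{params}
\end{equation}
Here $\beta_1,\beta_2,\beta_3$ are the learning parameters and $\mu_1,\mu_2$ are the leakage parameters. The choice $\epsilon_1=0$ gives the unfiltered law, and in that case $\ufl$ is dropped from the state.

With $\tilde d\triangleq\hat d-d$ and $f\triangleq\dot d+\mu_1d$, we have
\begin{equation}
w=\uf-\tilde d,\qquad \dot e=\An e+Bw,\qquad \dot{\tilde d}=\kappa B\mT Pe-\gamma\uf-\mu_1\tilde d-f. \label{err}
\end{equation}
Thus $(e,\uf,\ufl,\tilde d)$ obeys a linear system with input $f$, whose system matrix we denote by $\mathcal A$. The state $(e,\uf,\ufl,\hat d)$ obeys a linear system with the same matrix and with input $d$.

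The analysis in \cite{YYH} uses
\[
\mathcal V\triangleq\beta_1e\mT Pe+\beta_2\|\uf\|^2+\beta_3\|\tilde d\|^2+\beta_4\|\ufl\|^2,\qquad \beta_4\triangleq\alpha\beta_2\epsilon_1/\epsilon_2 .
\]
Theorem 1 of \cite{YYH} states that $\mathcal V(t)\le\mathcal V(0)\exp(-b^\star t)+l^\star/b^\star$ when $\|d\|\le\bar d$, $\|\dot d\|\le\bar{\dot d}$, $\epsilon_1,\mu_1,\mu_2>0$, and a matrix $M_3$ is positive-definite. By a Schur complement, the last requirement is the gain condition
\begin{equation}
2\alpha\beta_2+\underline\lambda(M_2)>\beta_1h,\qquad h\triangleq\overline\lambda(B\mT PR^{-1}PB),\qquad
M_2\triangleq2\beta_4\begin{bmatrix}\epsilon_2&-\epsilon_2\\-\epsilon_2&\epsilon_2+\mu_2\end{bmatrix}. \label{old}
\end{equation}
Theorem 2 of \cite{YYH} gives $(e,\uf)\to0$ when $d$ is constant, $\mu_1=\mu_2=0$, and $2\alpha\beta_2>\beta_1h$.

\head{Remark 1.} The constants of \cite{YYH} satisfy $b^\star\le2\mu_1-\mu_1d_1-d_2$ and $l^\star=\beta_3(\mu_1\bar d^{\,2}/d_1+\bar{\dot d}^{\,2}/d_2)$, where $d_1,d_2>0$ are free. The Cauchy--Schwarz inequality then gives $l^\star/b^\star\ge\beta_3(\bar d+\bar{\dot d}/\mu_1)^2$ for every $\alpha$. This is the floor mentioned in Section \ref{sec:intro}.

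\medskip
We use three standard facts; see \cite{ZDG} for the first two and \cite{MN} for the third.
\begin{itemize}
\item[(F1)] A stable strictly proper rational transfer matrix has a minimal realization in which both Gramians equal the diagonal matrix of its Hankel singular values. None of these values exceeds its $\mathcal H_\infty$ norm.
\item[(F2)] If a linear system with state $z$, input $w$, and output $y$ has a Hurwitz system matrix and $\mathcal H_\infty$ norm less than $\ell'$, then $\frac{\mathrm d}{\mathrm dt}z\mT Xz\le\ell'^2\|w\|^2-\|y\|^2$ for some nonnegative-definite $X$.
\item[(F3)] The system $\dot z(t)=A_0z(t)+A_1z(t-\tau)$ is exponentially stable if and only if the largest real part of its characteristic roots is negative. This largest real part is attained and is continuous in $\tau\ge0$.
\end{itemize}

\section{An Energy Approach to Symbiotic Control}\label{sec:main}

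The function $\mathcal V$ penalizes the learning error $\tilde d$. We pair it with a second function that penalizes $w$. Let $\nu\triangleq\gamma+\mu_1$, $\sigma\triangleq(1/\alpha+\epsilon_1/\nu)^{-1}$, and
\begin{gather*}
E\triangleq\frac{\|\uf\|^2}{\alpha}+\frac{\epsilon_1}{\epsilon_2}\|\ufl\|^2,\qquad
D\triangleq\epsilon_1\|\uf-\ufl\|^2+\frac{\epsilon_1\mu_2}{\epsilon_2}\|\ufl\|^2,\qquad
Q\triangleq\frac{\|\duf\|^2}{\alpha}+\frac{\epsilon_1}{\epsilon_2}\|\dufl\|^2,\\
U\triangleq\|w\|^2+\kappa e\mT Pe+\nu E+D,\qquad
V\triangleq\mathcal V/\beta_3=\|\tilde d\|^2+\kappa e\mT Pe+\gamma E .
\end{gather*}
The following lemma shows that $U$ cannot increase when $f=0$, for any choice of gains.

\head{Lemma 1.} If $d$ is locally absolutely continuous, then $Q+\nu D\ge\sigma\|w\|^2$ and
\begin{align}
\dot U&=-\kappa e\mT Re-2(Q+\nu D)-2\mu_1\|w\|^2+2w\mT f, \label{Udot}\\
\dot V&=-\kappa e\mT Re+2\kappa e\mT PB\uf-2\gamma\|\uf\|^2-2\gamma D-2\mu_1\|\tilde d\|^2-2\tilde d\mT f. \label{Vdot}
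\end{align}

\pf Rewrite \eqref{uf} and \eqref{ufl} as
\begin{equation}
\epsilon_1(\uf-\ufl)=-w-\frac{\duf}{\alpha},\qquad
\epsilon_1(\uf-\ufl)-\frac{\epsilon_1\mu_2}{\epsilon_2}\ufl=\frac{\epsilon_1}{\epsilon_2}\dufl . \label{grad}
\end{equation}
The first relation and the Cauchy--Schwarz inequality give
\[
\|w\|^2\le\Big(\frac1\alpha+\frac{\epsilon_1}{\nu}\Big)\Big(\frac{\|\duf\|^2}{\alpha}+\nu\epsilon_1\|\uf-\ufl\|^2\Big)\le\frac{Q+\nu D}{\sigma}.
\]
Differentiating and using \eqref{grad} and \eqref{err}, we obtain
\begin{gather}
\dot E=-2w\mT\uf-2D,\qquad \dot D=-2w\mT\duf-2Q,\qquad \tfrac{\mathrm d}{\mathrm dt}e\mT Pe=-e\mT Re+2w\mT B\mT Pe, \label{pieces}\\
\dot w=\duf+\nu\uf-\kappa B\mT Pe-\mu_1w+f. \label{wdot}
\end{gather}
In $\dot U$, the first three terms of \eqref{wdot} cancel the terms of \eqref{pieces} that contain $w$. This proves \eqref{Udot}. Equation \eqref{Vdot}, which is the computation of \cite{YYH}, follows from \eqref{pieces}, \eqref{err}, and $w+\tilde d=\uf$. \done

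Condition \eqref{old} serves to dominate the term $2\kappa e\mT PB\uf$ in \eqref{Vdot}. A multiple of $U$ can do this instead. Define
\begin{gather*}
\theta\triangleq1+\frac{\kappa h}{\gamma},\qquad W\triangleq V+\theta U,\qquad l_0\triangleq\frac{2(1+\theta)^2}{\sigma}+\frac2\gamma,\\
\frac1{b_0}\triangleq2(1+\theta)\left[\frac{\overline\lambda(P)}{\underline\lambda(R)}+\frac\nu\gamma\Big(\frac1\alpha+\frac{2\epsilon_1}{\epsilon_2}\Big)+\frac2{\epsilon_2}+\frac1\gamma+\frac1\sigma\right].
\end{gather*}

\head{Theorem 1.} For the closed-loop system \eqref{plant}--\eqref{dhat} with any parameters satisfying \eqref{params}, the matrix $\mathcal A$ is Hurwitz. If $d$ is locally absolutely continuous and $\|\dot d+\mu_1d\|\le\bar f$, then every solution satisfies
\begin{equation}
\frac{\mathcal V(t)}{\beta_3}\le W(t)\le W(0)\exp(-b_0t)+\frac{l_0}{b_0}\bar f^{\,2},\qquad t\ge0. \label{bound}
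\end{equation}
In particular, if $\mu_1=0$ and $d$ is constant, then $(e,\uf,\ufl,\tilde d)\to0$ exponentially.

\pf Let $J\triangleq\kappa e\mT Re+\gamma\|\uf\|^2+\nu D+\sigma\|w\|^2$. Since $\|B\mT Pe\|^2\le h\,e\mT Re$, Young's inequality gives
\[
2\kappa e\mT PB\uf\le\gamma\|\uf\|^2+(\theta-1)\kappa e\mT Re .
\]
Lemma 1 gives $2(Q+\nu D)\ge\nu D+\sigma\|w\|^2$. We add \eqref{Vdot} to $\theta$ times \eqref{Udot} and use $\theta\ge1$ and $\tilde d=\uf-w$ to get
\begin{equation}
\dot W\le-J+2\big((1+\theta)w-\uf\big)\mT f\le-\tfrac12J+l_0\|f\|^2. \label{Wdot}
\end{equation}

Next, we compare $W$ with $J$. From $\|\ufl\|^2\le2\|\uf\|^2+2\|\uf-\ufl\|^2$ and $\gamma\le\nu$,
\begin{gather*}
\kappa e\mT Pe\le\frac{\overline\lambda(P)}{\underline\lambda(R)}J,\qquad
\gamma E\le\nu E\le\left[\frac\nu\gamma\Big(\frac1\alpha+\frac{2\epsilon_1}{\epsilon_2}\Big)+\frac2{\epsilon_2}\right]J,\\
\max\big\{\|\tilde d\|^2,\ \|w\|^2+D\big\}\le\Big(\frac1\gamma+\frac1\sigma\Big)J .
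\end{gather*}
Hence $W\le J/(2b_0)$, and \eqref{Wdot} becomes $\dot W\le-b_0W+l_0\bar f^{\,2}$. Integration gives \eqref{bound}. Finally, $W\ge V$ is a positive-definite quadratic form in the state, so \eqref{bound} with $d=0$ shows that $\mathcal A$ is Hurwitz. \done

\noindent\textbf{Remark 2.} Estimate \eqref{bound} controls the same function $\mathcal V$ as \cite[Theorem 1]{YYH}, without \eqref{old}. The rate $b_0$ is positive at zero leakage, and $d$ may be unbounded when $\mu_1=0$. The last assertion contains \cite[Theorem 2]{YYH}. The constants $b_0$ and $l_0$ are not optimized and need not improve on those of \cite{YYH} for every tuning. The next theorem gives bounds that are better suited to design.

\medskip
Let $\Phi(s)\triangleq(sI-\An)^{-1}B$ and $H(s)\triangleq B\mT P\Phi(s)$. By \eqref{uf} and \eqref{ufl}, the transfer function from $w$ to $-\uf$ is
\[
F(s)=\frac{\alpha(s+\epsilon_2+\mu_2)}{s(s+\epsilon_2+\mu_2)+\alpha\epsilon_1(s+\mu_2)}=\frac{c_0}{s+p_0}+\frac{c_1}{s+p_1}.
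\]
For $\epsilon_1>0$, the denominator is nonnegative at $s=0$ and negative at $s=-\epsilon_2-\mu_2$. Therefore $0\le p_0<\epsilon_2+\mu_2<p_1$ and $c_0,c_1>0$. If $\mu_2=0$ or $\epsilon_1=0$, the expansion holds with
\begin{equation}
p_0=0,\qquad p_1=p\triangleq\epsilon_2+\alpha\epsilon_1,\qquad c_0=\Big(\frac1\alpha+\frac{\epsilon_1}{\epsilon_2}\Big)^{-1},\qquad c_1=\alpha-c_0. \label{modes}
\end{equation}
Define
\begin{equation}
Z(s)\triangleq\big(s+\mu_1+(s+\nu)F(s)\big)I+\kappa H(s),\qquad
\rho\triangleq\mu_1+\sum_{i=0}^1\frac{c_i\,\nu}{\max\{\nu,p_i\}}, \label{Z}
\end{equation}
and let $\Gamma$ be the $\mathcal L_2$ gain from $d$ to $e$.

\head{Theorem 2.} For all parameters satisfying \eqref{params}, the following statements hold.
\begin{itemize}
\item[(i)] The transfer matrix from $f$ to $w$ is $Z^{-1}$, with $\|Z^{-1}\|_\infty\le1/\rho$. Moreover, $\Gamma\le\|(s+\mu_1)\Phi\|_\infty/\rho$.
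\item[(ii)] If $d$ is measurable and $\|d\|\le\bar d$, then all closed-loop states are bounded and $\limsup_{t\to\infty}\|e(t)\|\le2(n+3m)\Gamma\bar d$.
\item[(iii)] If $\mu_2=0$, then $1/\rho\le1/\alpha+\epsilon_1/\epsilon_2$ for all learning parameters. If also $\mu_1=0$, then
\begin{equation}
\sup_{\beta_1,\beta_2,\beta_3>0}\|Z^{-1}\|_\infty=\frac1\alpha+\frac{\epsilon_1}{\epsilon_2}. \label{sharp}
\end{equation}
\end{itemize}

\pf Substituting $\uf=-Fw$ and $e=\Phi w$ in \eqref{wdot} gives $Zw=f$. Hence the transfer matrix from $d$ to $e$ is $(s+\mu_1)\Phi Z^{-1}$. Let $s=j\omega\neq0$. The identity $B=(j\omega I-\An)\Phi$ shows that $H+H^*=\Phi^*R\Phi$ is nonnegative-definite. In addition,
\[
\re\frac{j\omega+\nu}{j\omega+p_i}=\frac{\omega^2+\nu p_i}{\omega^2+p_i^2}\ge\frac{\nu}{\max\{\nu,p_i\}}.
\]
Thus $\re(z^*Z(j\omega)z)\ge\rho\|z\|^2$ for every complex vector $z$, which proves (i).

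For (ii), the states are bounded and the free response decays because $\mathcal A$ is Hurwitz. The remaining step is the argument of \cite{BD,GCP}. The map from $d$ to $e$ is strictly proper and has order at most $n+3m$. Let $(A_{\mathrm b},B_{\mathrm b},C_{\mathrm b})$ be its realization from (F1), with Gramian $\Sigma$ and impulse response $G(t)$. By the Cauchy--Schwarz inequality,
\[
\int_0^\infty\|G(t)\|\,\mathrm dt\le2\int_0^\infty\|C_{\mathrm b}\exp(A_{\mathrm b}t)\|\,\|\exp(A_{\mathrm b}t)B_{\mathrm b}\|\,\mathrm dt\le2\operatorname{tr}\Sigma\le2(n+3m)\Gamma .
\]

For (iii), \eqref{modes} gives $\rho\ge c_0$. When $\mu_1=\mu_2=0$, fix $\omega>0$ and let $\beta_3\to\infty$. Then $Z(j\omega)\to j\omega(1+F(j\omega))I$, and this limit tends to $c_0I$ as $\omega\to0$. The bound $1/c_0$ is therefore the supremum. \done

\noindent\textbf{Remark 3.} With learning switched off and no leakage, $Z=s(1+F)I$, and the same calculation gives $\|Z^{-1}\|_\infty=1/c_0$. By \eqref{sharp}, no choice of learning parameters makes the $\mathcal L_2$ gain from $\dot d$ to $w$ larger than it is under fixed-gain control alone. In contrast to Remark 1, the zero-leakage ultimate bound on $e$ tends to zero with $1/\alpha+\epsilon_1/\epsilon_2$, and it needs no bound on $\dot d$.

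\medskip
We turn to stability margins, and take $\mu_1=\mu_2=0$ for the rest of this section. Then $\rho=c_0+c_1\min\{1,\gamma/p\}$. Suppose first that the entire control signal passes through an unknown actuator,
\begin{equation}
\dot x=Ax+B\big(N(u)+d\big),\qquad N=\nabla\Psi, \label{nl}
\end{equation}
where $\Psi:\IR^m\to\IR$ is twice continuously differentiable and the eigenvalues of its Hessian lie in a compact interval $[\underline k,\overline k]\subset(0,\infty)$. This includes symmetric positive-definite control effectiveness matrices and smooth componentwise nonlinearities with slopes in that interval. It excludes hard saturation. Both $N$ and $N^{-1}$ are continuously differentiable and globally Lipschitz. The controller remains \eqref{wdef}--\eqref{dhat}.

Let $T(s)\triangleq K_1\Phi(s)$, $\ell\triangleq\|sT\|_\infty$, and $\zeta\triangleq\max_{k\in[\underline k,\overline k]}|1-1/k|$. Furthermore, let
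\[
\ur\triangleq-K_1\xn+K_2r,\qquad u^\circ\triangleq N^{-1}(\ur-d),\qquad d^\circ\triangleq\ur-u^\circ,\qquad \xi\triangleq(e,\uf,\ufl,\hat d-d^\circ).
\]
Here $u^\circ$ is the input that gives perfect tracking, and $d^\circ=d$ when $N$ is the identity.

\head{Theorem 3.} Consider \eqref{nl} with $\mu_1=\mu_2=0$ and with Lipschitz $r$ and $d$. Let $v\triangleq\|\dot d\|+\|\dot u_{\mathrm r}\|$. If
\begin{equation}
\zeta\ell<\rho, \label{gm}
\end{equation}
then there are $C,b>0$, depending only on the design and on $\underline k$ and $\overline k$, such that every solution satisfies
\begin{equation}
\|\xi(t)\|^2\le C\exp(-bt)\|\xi(0)\|^2+C\int_0^t\exp(-b(t-t'))\,v(t')^2\,\mathrm dt'. \label{iss}
\end{equation}
In particular, $\xi\to0$ exponentially when $r$ and $d$ are constant. Condition \eqref{gm} holds for all learning parameters if $\zeta\ell<c_0$. When $\rho\ge\ell$, it reduces to $\underline k>\ell/(\ell+\rho)$, with $\overline k$ arbitrary.

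\pf Solutions exist for all time because the vector field is globally Lipschitz in the state. Below, $C$ denotes constants with the stated dependence. We still have $\dot e=\An e+Bw$, now with $w=N(u)+d-\un$. Put $\bar u\triangleq N^{-1}(\un-d)$. Then $w=\Lambda(u-\bar u)$, where $\Lambda$ is the mean of the Hessian of $\Psi$ over the segment from $\bar u$ to $u$. This matrix is symmetric and satisfies $\|I-\Lambda^{-1}\|\le\zeta$. The function
\[
\mathcal B\triangleq\Psi(u)-\Psi(\bar u)-N(\bar u)\mT(u-\bar u)
\]
obeys $0\le\mathcal B\le\overline k\|u-\bar u\|^2/2$ and $\dot{\mathcal B}=w\mT\dot u-w\mT\Lambda^{-1}(\dun-\dot d)$. Using \eqref{u}, \eqref{dhat}, and $\un=\ur-K_1e$, we find
\begin{equation}
\dot{\mathcal B}\le w\mT(\duf+\gamma\uf-\kappa B\mT Pe)+\zeta\|w\|\,\|K_1\dot e\|+C\|w\|v. \label{Bdot}
\end{equation}

Next, set $z_0\triangleq-\uf/\alpha-\epsilon_1\ufl/\epsilon_2$ and $z_1\triangleq(\ufl-\uf)/\alpha$, omitting $z_1$ if $\epsilon_1=0$. Then $\dot z_0=w$, $\dot z_1=w-pz_1$, and $\uf=-c_0z_0-c_1z_1$. Consequently,
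\[
-(\duf+\gamma\uf)=c_0(w+\gamma z_0)+c_1\big(w+(\gamma-p)z_1\big).
\]
If $\gamma\ge p$, we use $2w\mT z_1\ge\frac{\mathrm d}{\mathrm dt}\|z_1\|^2$. If $\gamma<p$, we write $w+(\gamma-p)z_1=\frac\gamma pw+\frac{p-\gamma}{p}\dot z_1$ and use $2w\mT\dot z_1\ge p\frac{\mathrm d}{\mathrm dt}\|z_1\|^2$. In both cases, $S\triangleq\gamma c_0\|z_0\|^2+c_1|\gamma-p|\,\|z_1\|^2$ satisfies
\begin{equation}
\dot S\le-2w\mT(\duf+\gamma\uf)-2\rho\|w\|^2. \label{Sdot}
\end{equation}

Choose $\ell'>\ell$ with $\zeta\ell'<\rho$. The map from $w$ to $K_1\dot e$ has state $e$ and transfer matrix $sT$. Let $X$ be the matrix that (F2) provides for it, and define
\[
\mathcal U\triangleq2\mathcal B+S+\kappa e\mT Pe+(\zeta/\ell')\,e\mT Xe\ge0 .
\]
By \eqref{Bdot}, \eqref{Sdot}, and $2\|w\|\,\|K_1\dot e\|\le\ell'\|w\|^2+\|K_1\dot e\|^2/\ell'$,
\begin{equation}
\dot{\mathcal U}\le-2(\rho-\zeta\ell')\|w\|^2-\kappa e\mT Re+C\|w\|v\le-(\rho-\zeta\ell')\|w\|^2-\kappa e\mT Re+Cv^2. \label{calU}
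\end{equation}
Since $u-u^\circ=-K_1e+\uf-(\hat d-d^\circ)$ and $\|\bar u-u^\circ\|\le C\|e\|$, we also have $\mathcal U\le C\|\xi\|^2$.

Finally, $w=\uf-(\hat d-d^\circ)+\eta$, where $\eta\triangleq N(u)-u-N(u^\circ)+u^\circ$. Thus $\dot\xi-\mathcal A\xi$ is linear in $\eta$ and $\dot d^\circ$. These terms satisfy $\|\eta\|\le C\|u-u^\circ\|\le C(\|w\|+\|e\|)$ and $\|\dot d^\circ\|\le Cv$. By Theorem 1, there is a positive-definite $\Pi$ with $\mathcal A\mT\Pi+\Pi\mathcal A=-2I$. It follows that
\[
\tfrac{\mathrm d}{\mathrm dt}\xi\mT\Pi\xi\le-\|\xi\|^2+C\big(\|w\|^2+\|e\|^2+v^2\big).
\]
For small $\varepsilon>0$, \eqref{calU} shows that the derivative of $\mathcal U+\varepsilon\xi\mT\Pi\xi$ is at most $-\varepsilon\|\xi\|^2+Cv^2$. This function lies between two positive multiples of $\|\xi\|^2$, so \eqref{iss} follows. For constant $r$ and $d$, $v=\|K_1\dot x_{\mathrm n}\|$ decays exponentially. The last two assertions follow from $\rho\ge c_0$ and $1-1/\overline k<1$. \done

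\noindent\textbf{Remark 4.} The threshold $\ell/(\ell+\rho)$ cannot be lowered in general. Take $n=m=1$, $A=0$, $B=1$, $\epsilon_1=0$, and $N(u)=ku$. Then $\ell=K_1$, $\rho=\alpha$, and the characteristic polynomial is
\[
s^3+k(K_1+\alpha)s^2+k(\alpha\gamma+\alpha K_1+\kappa P)s+k\alpha\gamma K_1 .
\]
If $k<K_1/(K_1+\alpha)$, the Routh criterion gives instability for all large $\beta_2$.

\medskip
Our last result concerns a delay in the entire control signal. Consider $\dot x(t)=Ax(t)+Bu(t-\tau)$ under \eqref{wdef}--\eqref{dhat}, with $r=0$ and $\xn=0$. The delay margin $\tau^\star$ is the infimum of the delays for which this system is not exponentially stable. It is positive by Theorem 1 and (F3). As in \cite{YYH}, performance is evaluated without delay; we measure it by $\Gamma$. Let
\[
\psi\triangleq\max_{0\le\phi\le\pi}\phi\sin\phi=1.8197\ldots,
\]
which is attained at the root $\phi_\star=2.0287\ldots$ of $\tan\phi=-\phi$.

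\head{Theorem 4.} Let $m=1$ and $\mu_1=\mu_2=0$, and fix $A$, $B$, $K_1$, and $R$. Then
\begin{equation}
\lim_{\delta\downarrow0}\ \sup\left\{\frac{\|B\|\,\tau^\star}{\Gamma}:\ \Gamma\le\delta\right\}=\psi, \label{trade}
\end{equation}
where the supremum is over all $\alpha,\beta_1,\beta_2,\beta_3,\epsilon_1,\epsilon_2$ in \eqref{params}. If it is restricted to $\epsilon_1=0$, the limit is $\pi/2$. The value $\psi$ is approached as $\Omega\to\infty$ by the tuning
\begin{equation}
\alpha=\Omega^2,\qquad \epsilon_2=\epsilon_1\Omega,\qquad \beta_1=\beta_3=1,\qquad \beta_2=\sqrt\Omega/\alpha, \label{tuning}
\end{equation}
with $\epsilon_1=-1/\cos\phi_\star=2.2618\ldots$.

\pf We first locate the characteristic roots on the imaginary axis. For a constant solution, \eqref{ufl} gives $\uf=\ufl$ (if $\epsilon_1>0$), and \eqref{uf} gives $w=0$. Then $e=0$, \eqref{dhat} gives $\uf=0$, and $w=u+K_1e$ gives $\hat d=0$. Hence $0$ is never a root. Let $L\triangleq Z/s-1=F+(\gamma F+\kappa H)/s$. For a solution of frequency $\omega>0$, all states are determined by $w$, and $u=-(T+L)w$. Since $w(t)=u(t-\tau)+K_1e(t)$, the point $j\omega$ is a root exactly when
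\begin{equation}
T(j\omega)+L(j\omega)=-\mathrm e^{j\omega\tau}\big(1-T(j\omega)\big). \label{char}
\end{equation}
By \eqref{modes} and \eqref{Z}, $Z=s+Y+\gamma c_0/s+\kappa H$, where $Y\triangleq c_0+c_1(s+\gamma)/(s+p)$. We write $Y(j\omega)=y(\omega)+j\omega a(\omega)$, with
\[
a(\omega)=\frac{c_1(p-\gamma)}{\omega^2+p^2},\qquad y(\omega)=c_0+c_1\frac{\omega^2+\gamma p}{\omega^2+p^2}=\alpha-p\,a(\omega).
\]
Because $\re H(j\omega)\ge0$,
\begin{equation}
c_0\le y(\omega)\le\re Z(j\omega)\le\omega|L(j\omega)|. \label{yL}
\end{equation}
As $\omega\to\infty$, we have $j\omega\Phi\to B$, $T\to0$, and $H=h_0/(j\omega)+O(\omega^{-2})$, where $h_0\triangleq B\mT PB>0$.

\smallskip
\textit{Step 1: The last crossover frequency.} For the upper bound, take any sequence of parameters with $\Gamma\to0$. In Steps 1--4, limits refer to this sequence, and we pass to subsequences freely. For each fixed $\omega>0$, $|1+L(j\omega)|\ge\|\Phi(j\omega)\|/\Gamma\to\infty$. For fixed parameters, $|T+L|-|1-T|\to-1$ as $\omega\to\infty$. Hence this difference eventually has a largest zero $\wc$, and $\wc\to\infty$. Also, $|L(j\omega)|\le1+o(1)$ uniformly for $\omega\ge\wc$.

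At $\wc$, write $T+L=-\mathrm e^{j\varphi}(1-T)$ with $0\le\varphi<2\pi$. By \eqref{char}, $\tau^\star\le\varphi/\wc$. Put $\omega_0\triangleq\wc^{3/4}$. Since $\Gamma\ge\omega\|\Phi(j\omega)\|/|Z(j\omega)|$, every choice of $\omega_1\in[\omega_0,\wc]$ gives
\begin{equation}
\frac{\|B\|\tau^\star}{\Gamma}\le(1+o(1))\,\varphi\,\frac{|Z(j\omega_1)|}{\wc}. \label{test}
\end{equation}
We may assume that $\varphi\to\phi\in[0,2\pi]$. Then
\begin{equation}
Z(j\wc)/\wc\to\sin\phi+j(1-\cos\phi), \label{Zc}
\end{equation}
and $\sin\phi\ge0$ by \eqref{yL}. If $\phi\in\{0,2\pi\}$, the choice $\omega_1=\wc$ makes the right side of \eqref{test} tend to zero. We therefore assume $0<\phi\le\pi$.

\smallskip
\textit{Step 2: Removing the nominal dynamics.} For $\omega\ge\max\{\wc,p\}$, \eqref{yL} gives
\[
a(\omega)\le\frac{c_1\omega}{\omega^2+p^2}\le\frac{y(\omega)}{\omega}\le1+o(1).
\]
Moreover, $a(\omega)\le\max\{0,2a(p)\}$ for all $\omega$. Thus, eventually, $a(\wc)\le3$, and $a\le3$ everywhere if $p>\wc$. Now
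\[
-1-o(1)\le\re L(j\wc)=a(\wc)-\frac{\gamma c_0+\kappa h_0(1+o(1))}{\wc^2},
\]
so $\kappa=O(\wc^2)$. It follows that $\kappa(H-h_0/(j\omega))=O(\wc^{1/2})$ for $\omega\ge\omega_0$. In \eqref{test} and \eqref{Zc}, we may therefore replace $Z(j\omega)$, at the cost of an additive $o(1)$, by
\[
\tilde Z(\omega)\triangleq y(\omega)+j\omega\big(1-\chi(\omega)\big),\qquad \chi(\omega)\triangleq\frac{\gamma c_0+\kappa h_0}{\omega^2}-a(\omega).
\]
In particular, $y(\wc)/\wc\to\sin\phi$ and $\chi(\wc)\to\cos\phi<1$.

\smallskip
\textit{Step 3: The case $c_1(p-\gamma)\ge0$.} Here $a\ge0$ and $y$ is nondecreasing. If $\chi(\omega_1)=1$ for some $\omega_1\in[\omega_0,\wc]$, then $|\tilde Z(\omega_1)|=y(\omega_1)\le y(\wc)$.

Otherwise, $\chi<1$ on this interval, and we take $\omega_1=\omega_0$. Then $0<\im\tilde Z(\omega_0)\le\omega_0(1+a(\omega_0))$, so $|\tilde Z(\omega_0)|\le|Y(j\omega_0)|+\omega_0$. If $p>\wc$, Step 2 gives $|Y(j\omega_0)|\le y(\wc)+3\omega_0$. If $p\le\wc$, write $Y=y_0+\Delta s/(s+p)$ with $y_0,\Delta\ge0$, and let $q(\omega)\triangleq\omega^2/(\omega^2+p^2)$. Eventually,
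\[
q(\wc)^{-2}\le1+3p^2/\wc^2\le1+p^2/\omega_0^2=q(\omega_0)^{-1}.
\]
Since also $q\le1$, we obtain
\[
|Y(j\omega_0)|^2=y_0^2+(2y_0\Delta+\Delta^2)q(\omega_0)\le\big(y_0+\Delta q(\wc)\big)^2=y(\wc)^2 .
\]

In every subcase, $|\tilde Z(\omega_1)|\le y(\wc)+4\omega_0$. The upper limit in \eqref{test} is thus at most $\phi\sin\phi\le\psi$. If $\epsilon_1=0$, then $c_1=0$, so this step applies and $\chi>0$. This forces $\phi\le\pi/2$, and the bound becomes $\pi/2$.

\smallskip
\textit{Step 4: The case $c_1(p-\gamma)<0$.} Here $\chi\ge|a|$, so $\phi\le\pi/2$. If $\cos\phi\ge1/4$, take $\omega_1=\wc$. The upper limit in \eqref{test} is then at most $2\phi\sin(\phi/2)\le\phi^2<1.74<\psi$.

If $\cos\phi<1/4$, take $\omega_1=\wc/2$. Eventually $\chi(\wc)\le\chi(\omega_1)\le4\chi(\wc)<1$, and
\[
y(\omega_1)-y(\wc)=|a(\wc)|\,\frac{p\,(\wc^2-\omega_1^2)}{\omega_1^2+p^2}\le\chi(\wc)\,\frac{\wc^2-\omega_1^2}{2\omega_1}=\frac34\wc\,\chi(\wc).
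\]
Hence
\[
\limsup\frac{|\tilde Z(\omega_1)|^2}{\wc^2}\le\Big(\sin\phi+\frac34\cos\phi\Big)^2+\frac{(1-\cos\phi)^2}{4}\le\frac54+\cos\phi .
\]
The function $\phi^2(5/4+\cos\phi)$ has derivative $\phi(5/2+2\cos\phi-\phi\sin\phi)>0$ on $(0,\pi/2]$. The upper limit in \eqref{test} is therefore at most $\pi\sqrt5/4<1.76<\psi$. This establishes both upper bounds.

\smallskip
\textit{Step 5: Attainment.} Use \eqref{tuning} with any fixed $\epsilon_1>1$, and put $a_0\triangleq1/\epsilon_1$ and $\phi\triangleq\arccos(-a_0)$. Then $\kappa=1$, $\gamma=\sqrt\Omega$, and
\[
p=\epsilon_1\Omega(1+\Omega),\qquad c_0=\frac{\Omega^2}{1+\Omega},\qquad \frac{c_1}{p}=\frac{a_0\Omega^2}{(1+\Omega)^2}.
\]
For the unfiltered law, take instead $\alpha=\Omega$ with the same $\kappa$ and $\gamma$, and put $a_0=0$ and $\phi=\pi/2$. Then $c_0=\Omega$ and $c_1=0$. In both cases, let $\Omega\to\infty$.

For $\omega\ge\Omega^{1/4}$, we have $\omega\|\Phi(j\omega)\|\le\|B\|+o(1)$ and $|Z(j\omega)|\ge c_0$. For $0<\omega\le\Omega^{1/4}$, the factor $\omega\|\Phi(j\omega)\|$ is bounded and, as $a\le a_0<1$,
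\[
|Z(j\omega)|\ge\gamma c_0/\omega-2\omega-\|H\|_\infty\ge(1-o(1))\,\Omega^{5/4}.
\]
Thus $\Gamma\le(\|B\|+o(1))/\Omega$.

Now let $(\omega,\tau)$ be any solution of \eqref{char} with $\omega>0$ and $\tau\ge0$; the following estimates are uniform over such solutions. By \eqref{yL}, $c_0/\omega\le|L|\le1+2\|T\|_\infty$, so $\Omega/\omega$ is bounded. Hence $T\to0$, $L=F+o(1)$, and $|F|\to1$. Since $|F|\le c_0/\omega+a_0$ and $a_0<1$, the ratio $\omega/\Omega$ is bounded too. It follows that $L=a_0-j\Omega/\omega+o(1)$. Therefore $\Omega/\omega\to\sin\phi$ and $L\to-\mathrm e^{j\phi}$. Equation \eqref{char} then forces $\omega\tau\ge\phi-o(1)$. By Theorem 1 and (F3), $\tau^\star\ge(\phi\sin\phi-o(1))/\Omega$, and so
\begin{equation}
\liminf_{\Omega\to\infty}\frac{\|B\|\tau^\star}{\Gamma}\ge\phi\sin\phi . \label{attain}
\end{equation}
The choices $\phi=\phi_\star$ and $\phi=\pi/2$ match the two upper bounds. \done

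\noindent\textbf{Remark 5.} In \cite{YYH}, the filter nearly triples the delay margin at equal $\alpha$, at some cost in performance. Theorem 4 compares the best filtered and unfiltered designs relative to their $\mathcal L_2$ gains. In that comparison, the limiting benefit is the factor $2\psi/\pi\approx1.158$. The theorem does not address the transient quadratic cost used in the simulations of \cite{YYH}.

\section{Illustrative Numerical Examples}\label{sec:examples}

Both examples use the double integrator of \cite{YYH}, with
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K_1=[\,0.16\ \ 0.57\,],\qquad R=I,
\]
and zero leakage. Our numbers are evaluations of the preceding formulas and do not come from simulation. For this system, $h\approx50.2$ and
\[
\omega^2|T(j\omega)|^2=\frac{0.3249\,\omega^4+0.0256\,\omega^2}{\omega^4+0.0049\,\omega^2+0.0256},\qquad
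\omega^2\|\Phi(j\omega)\|^2=\frac{\omega^4+\omega^2}{\omega^4+0.0049\,\omega^2+0.0256}.
\]
These expressions give $\ell<0.585$ and $\|s\Phi\|_\infty<1.91$.

The first example concerns stability and gain margins. For $\alpha=1$ and $\beta_2=3$, the zero-leakage result of \cite{YYH} requires $\beta_1<0.12$ and a constant disturbance. Theorems 1 and 2 allow every $\beta_1>0$ and every bounded measurable disturbance.

Table \ref{tab} applies Theorem 3 to the six designs in \cite[Table I]{YYH}. They have $\beta_1=0.1$, $\beta_2=3$, and $\beta_3=1$, and the filtered ones have $\epsilon_1=3$ and $\epsilon_2=10$. In each case $\rho>\ell$, so the upward gain margin is infinite and any $\underline k\ge0.585/(0.585+\rho)$ is allowed. The last row lists the downward margins computed in \cite{YYH} for a constant linear gain. For $\alpha=5$ and $\alpha=10$, our guarantee is within about three percent of these values, although it also covers nonlinear actuators.

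\begin{table}[ht]
\centering
\caption{Guaranteed actuator slopes (rounded up) and computed linear gain margins.}\label{tab}
\smallskip
\begin{tabular}{l|ccc|ccc}
\hline
&\multicolumn{3}{c|}{Unfiltered}&\multicolumn{3}{c}{Filtered}\\
$\alpha$&1&5&10&1&5&10\\
\hline
$\rho$&1&5&10&0.822&3.8&8.125\\
$\underline k$ from Theorem 3&0.3691&0.1048&0.0553&0.4157&0.1335&0.0672\\
Gain margin in \cite{YYH}&0.3457&0.1021&0.0539&0.3846&0.1295&0.0653\\
\hline
\end{tabular}
\end{table}

The second example concerns the choice of filter. For $\alpha=10$, $\epsilon_1=3$, and $\epsilon_2=10$, Theorem 2 gives $\Gamma<0.764$ for all learning parameters, and $\Gamma<0.236$ for the ones above. Along the tuning \eqref{tuning}, the right side of \eqref{attain} equals $1.715$, $1.814$, $1.801$, and $1.714$ for $\epsilon_1=1.5$, $2$, $3$, and $6$, respectively. The best unfiltered value is $1.571$. Thus every $\epsilon_1\in[2,3]$ comes within about one percent of the optimum in this limit.

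\section{Conclusion}\label{sec:conclusion}

For linear systems with matched disturbances, the filtered symbiotic controller of \cite{YYH} is exponentially stabilizing for all positive gains, with or without leakage. At zero leakage, the same energy structure yields a disturbance bound that is independent of the learning parameters and a gain margin that covers gradient-type actuator nonlinearities. For single-input systems, it also determines the best ratio of delay margin to $\mathcal L_2$ gain as that gain tends to zero. The optimal tuning at a fixed performance level, the multi-input version of Theorem 4, and the role of the gain condition under state-dependent basis functions remain to be studied.

\end{document}
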